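# AdaGrad Avoids the Saddle Points of Typical Objectives at Every Learning Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

AdaGrad is valued for working without a tuned learning rate. However, its existing deterministic saddle avoidance statement requires an initial step that is small relative to a global smoothness constant. We remove this restriction for typical $C^2$ objectives, in both the probabilistic and the Baire sense. For scalar, diagonal and full-matrix AdaGrad, and simultaneously for all learning rates and initial preconditioners, the initial points attracted to saddles of index at least $k$ form a set of Hausdorff dimension at most $d-k$. This bound is optimal. For the scalar method we also treat unperturbed objectives. It almost surely avoids all Morse–Bott strict saddles of every polynomial at every learning rate, and those of every real-analytic function in the small-step regime. The main difficulty is that initial states fill only a null slice of the algorithm's state space. We overcome it by a transversality argument for many runs at once, and by analytic continuation.

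## 1 Introduction

Adaptive gradient methods are standard tools for training non-convex models, largely because they require little knowledge of the loss. Their prototype is AdaGrad [6, 12], which rescales each gradient by the inverse square root of the accumulated squared gradients. If the first steps are too long, the accumulator grows until they become short enough. Consequently, on smooth problems the gradients tend to zero for every learning rate [19].

Small gradients do not distinguish minimizers from saddle points. Antonakopoulos, Mertikopoulos, Piliouras and Wang [1] state that the three variants of AdaGrad avoid strict saddles from almost every initial point. They assume an $L$-Lipschitz gradient and a sufficiently small initial step, at most $1/L$. This is the kind of tuning that AdaGrad is meant to make unnecessary, so we ask:

*Does AdaGrad avoid saddle points whatever its hyperparameters, and how large is the exceptional set?*

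Theorem 1 answers both questions for all three variants on typical objectives. Theorem 2 gives avoidance for the scalar variant on explicit classes of objectives. Neither result modifies the algorithm or randomizes its hyperparameters.

**Related work.** Lee et al. [10] established avoidance for small-step first-order methods through the center-stable manifold theorem. Muşat and Boumal extended it to almost every constant step-size and to a modified line search [13], and to predetermined schedules [14]. Bolte, Le and Pauwels [3] treat a broad class of definable iterations for all but finitely many step-sizes, and also bound the curvature at the limit. For methods with memory, their result takes the entire initial state to be generic. Chae and Kim [4] obtain avoidance for schedule-free gradient descent after a one-time perturbation. Stochastic results such as [16, 18] rely on random gradients. The closest work is [1], which we discuss in Section 3.4.

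**Comparison of techniques.** AdaGrad is an autonomous system in the pair $(x,G)$ of iterate and accumulator. Three obstacles separate this observation from an avoidance theorem.

- Initial states lie in a slice $\{G=G_0\}$. A null set of states can contain an open part of this slice.
- Large steps can merge different trajectories.
- Fubini's theorem gives conclusions for almost every hyperparameter, whereas we want all of them.

We perturb the objective near one iterate of each of $N$ runs. Convergence of all these runs to saddles of index $k$ then has codimension $Nk$, while the number of hyperparameters does not grow with $N$. Local perturbations along orbits come from Kupka–Smale theory and parametric transversality [7, 15]. The use of many points to make a dimension bound uniform is in the spirit of Kaufman [9].

## 2 Setup and preliminaries

### 2.1 Setup

We minimize $f\in C^2(\mathbb R^d)$. The *index* of a critical point is the number of negative eigenvalues of its Hessian, and a *strict saddle* is a critical point of positive index.

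For analytic $f$, a critical point is *Morse–Bott* if the critical set near it is an analytic submanifold $\mathcal C$ with $T_y\mathcal C=\ker\nabla^2f(y)$ for $y\in\mathcal C$. Nondegenerate critical points are Morse–Bott.

### 2.2 Algorithm and Problem

With $g_t=\nabla f(x_t)$ and learning rate $\eta>0$, the method is

$$G_{t+1}=G_t+Q(g_t),\qquad x_{t+1}=x_t-\eta\,G_{t+1}^{-1/2}g_t .$$

Its variants differ in $Q$ and in the matrix space $\mathcal S$ containing the accumulator:

- **AdaNorm:** $Q(g)=|g|^2I$, and $\mathcal S$ consists of the multiples of $I$.
- **AdaDiag:** $Q(g)=\operatorname{diag}(g_1^2,\dots,g_d^2)$, and $\mathcal S$ consists of the diagonal matrices.
- **AdaFull:** $Q(g)=gg^\top$, and $\mathcal S$ consists of the symmetric matrices.

The matrix $G_0$ is any element of the cone $\mathcal P\subset\mathcal S$ of positive definite matrices. The setting of [1] is $\eta=1$ and $G_0=\delta^2I$ with $\delta\ge L$ sufficiently large.

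For a state $z=(x,G)$, put

$$\Phi_\eta(z,g)=\big(x-\eta(G+Q(g))^{-1/2}g,\;G+Q(g)\big),\qquad F(z)=\Phi_\eta(z,\nabla f(x)).$$

The map $\Phi$ is analytic, and $z_{t+1}=F(z_t)$. We write $X_t(x)$ and $Z_t(x)$ for the iterate and state at time $t$ of the run started at $x$.

Along a convergent run, $G_t$ also converges (Proposition 1). For $k\ge1$, define

$$\mathcal B_k(f;\eta,G_0)=\big\{x_0:\ x_t\text{ converges, and }\eta G_\infty^{-1/2}\nabla^2f(x_\infty)\text{ has at least }k\text{ eigenvalues outside }[0,2]\big\}.$$

Eigenvalues are counted with multiplicity. This is a Borel set. By Sylvester's law of inertia, it contains every initial point attracted to a saddle of index at least $k$. Our problem is to bound its size.

### 2.3 Technical Preliminaries

**Typical functions.** Let $\mathcal X=C^2(\mathbb R^d)$, with locally uniform convergence of derivatives up to order two. A *probe* is a random series $W=\sum_{j\ge1}\xi_j\varphi_j$ that converges almost surely in $\mathcal X$, where the $\xi_j$ are independent and have densities, and the $\varphi_j$ span a dense subspace.

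For an example, enumerate $\mathbb Q^d\times\{0,\pi/2\}$ as $(\omega_j,\vartheta_j)$, take $\xi_j$ uniform on $[-1,1]$, and set

$$W(x)=\sum_{j\ge1}2^{-j}e^{-|\omega_j|^2}\xi_j\cos(\langle\omega_j,x\rangle+\vartheta_j).\tag{1}$$

Density of the span follows by cutting off, periodizing and taking Fourier series. This $W$ is analytic, and $W$, $\nabla W$, $\nabla^2W$ are bounded by $1$.

We call $\mathcal G\subset\mathcal X$ *typical* if it is a $G_\delta$ set and $w_0+W\in\mathcal G$ almost surely, for every $w_0\in\mathcal X$ and every probe $W$. Countable intersections of typical sets are typical. A typical set is dense, because $W/j$ is a probe for each $j$. It is therefore residual, and it is also prevalent in the sense of [8].

**Frostman's lemma** [11, Theorem 8.8]. Write $\dim$ for Hausdorff dimension, with $\dim\emptyset=0$. A Borel set of dimension greater than $\alpha>0$ carries a probability measure $\mu$ with $\mu(B(x,\rho))\le C\rho^\alpha$ for all balls. Conversely, every set of dimension less than $\alpha$ is null for such a measure.

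**Analytic functions.** The zero set of a nonzero analytic function on a connected open set is Lebesgue null. The image of a semialgebraic map $\mathbb R^d\to\mathbb R^{d+1}$ lies in the zero set of a nonzero polynomial [2, §2.8].

## 3 Analysis and results

The argument has three stages.

- We show that the accumulator stabilizes for every learning rate.
- We describe the effect of changing one gradient, and the behavior of runs near a critical point.
- We show that the initial slice meets the stable sets of saddles in a small set.

Complete proofs are in the appendices.

### 3.1 Stabilization of the preconditioner

The following is a version of known stabilization results [1, 19].

**Proposition 1.** *Suppose that $(x_t)$ is bounded, or that $f$ is bounded below and has a Lipschitz gradient. Then, for all three variants and all $\eta,G_0$, the matrices $G_t$ converge in $\mathcal P$, $\sum_t|g_t|^2<\infty$, and $\sup_tf(x_t)<\infty$.*

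### 3.2 Local structure of the AdaGrad dynamics

If $p$ is critical, then $(p,G)$ is a fixed point for every $G\in\mathcal P$, and

$$DF(p,G)=\operatorname{diag}\big(I-\eta G^{-1/2}\nabla^2f(p),\ \mathrm{Id}_{\mathcal S}\big).\tag{2}$$

This map is diagonalizable over $\mathbb R$.

For any real-diagonalizable $A$, let $|\cdot|_A$ be the maximum norm in a fixed eigenbasis. Write $\Delta=\Delta^u+\Delta^{cs}$, where $\Delta^u$ is the component along eigenvalues of modulus greater than $1$. Choose $\kappa_A>0$ so that these moduli are at least $1+4\kappa_A$, and set $\psi_A(\Delta)=|\Delta^u|_A-|\Delta^{cs}|_A$.

**Proposition 2.**

1. *For each variant and each $G\in\mathcal P$, the map $g\mapsto(G+Q(g))^{-1/2}g$ has an invertible derivative everywhere.*
2. *If a bounded sequence satisfies $|\Delta_{t+1}-A\Delta_t|_A\le\kappa_A|\Delta_t|_A+\rho$ for all $t\ge0$, where $\rho\ge0$, then $\psi_A(\Delta_0)\le\rho/\kappa_A$.*

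The second part is the classical cone estimate with a forcing term. For AdaNorm we also need a convergence rate, including when (2) has the eigenvalue $-1$.

**Proposition 3.** *Let $f$ be analytic. For all $\eta,G_0$, if a run of AdaNorm converges to a Morse–Bott critical point, then $|z_t-z_\infty|=O(\varrho^t)$ for some $\varrho<1$.*

### 3.3 AdaGrad avoids saddle points

Fix a family $f_\lambda(x)$ that is jointly $C^2$ in $(\lambda,x)$, with $\lambda$ in an open subset of a Euclidean space. For instance, $\lambda$ may be a regularization weight, or the family may consist of one function. The parameters $\theta=(\lambda,\varepsilon,\eta,G_0)$, with $\varepsilon>0$, range over an open set $\Theta\subset\mathbb R^m$. We run AdaGrad on $f_\lambda+\varepsilon w$.

The next statement replaces invertibility of the update.

**Proposition 4.** *For $w$ in a typical set, the following holds for all $\theta\in\Theta$. The sets $\{x:X_t(x)=q\}$ and $\{x:X_t(x)=X_s(x)\}$ have dimension zero for all $t\ge0$, $q\in\mathbb R^d$ and $0\le s<t$.*

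**Theorem 1.** *Let $M\subset\mathbb R^d$ be a $C^1$ submanifold of dimension $n\ge1$, for example $\mathbb R^d$ itself. There is a typical set $\mathcal G$ such that, for every $w\in\mathcal G$,*

$$\dim\big(M\cap\mathcal B_k(f_\lambda+\varepsilon w;\eta,G_0)\big)\le\max\{n-k,0\}.$$

*The bound holds for AdaNorm, AdaDiag and AdaFull, simultaneously for all $\lambda$, $\varepsilon>0$, $\eta>0$, $G_0\in\mathcal P$ and $k\ge1$.*

Thus the hyperparameters may be chosen adversarially after the objective is known. Moreover, an initial point drawn uniformly from a prescribed line segment already avoids all strict saddles almost surely.

*Remark 1.* The bound $d-k$ is optimal. If $f$ has a nondegenerate saddle $p$ of index $k$ with $\eta\nabla^2f(p)\prec G_0^{1/2}$, then $\mathcal B_k(f;\eta,G_0)$ contains a manifold of dimension $d-k$ (Appendix D).

**Corollary 1.** *Let $f\in C^2$ be coercive with a Lipschitz gradient. Fix $\varepsilon>0$ and let $\tilde f=f+\varepsilon W$, with $W$ as in (1). Almost surely, for all three variants and all $\eta,G_0$, every run on $\tilde f$ converges. Outside a set of initial points of dimension at most $d-1$, its limit is a local minimizer satisfying*

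$$0\prec\eta\nabla^2\tilde f(x_\infty)\preccurlyeq2G_\infty^{1/2}.$$

For the scalar method, analyticity can replace typicality.

**Theorem 2.** *Let $f$ be real-analytic, and run AdaNorm with any fixed $\eta>0$ and $G_0=\delta^2I$, $\delta>0$.*

1. *The initial points attracted to saddles of index at least two form a null set.*
2. *Suppose that $f$ is a polynomial, or that $\nabla^2f\preccurlyeq(\delta/\eta)I$ everywhere. Then the initial points attracted to Morse–Bott strict saddles form a null set.*

The idea of the second part is that the images of the initial slice are hypersurfaces in $\mathbb R^{d+1}$. If one overlaps a stable manifold in positive measure, the overlap extends by analytic continuation. For small steps this contradicts injectivity. For polynomials it forces a single algebraic relation on all late states, which fails near infinity.

### 3.4 Comparison with related results

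Theorem 2 of [1] asserts a null exceptional set for a fixed, sufficiently small initial step and a globally Lipschitz gradient. Our Theorem 1 drops both conditions, covers all hyperparameters at once, and gives the optimal dimension. In exchange, it concerns typical objectives.

With unrestricted learning rates, some condition on the objective is necessary, as for gradient descent [13, Remark 6]. Let a smooth $f$ have a saddle at $0$ and equal $-\delta\sqrt{\eta^2-|x|^2}$ on a small ball inside $\{0<|x|<\eta\}$. With $G_0=\delta^2I$, AdaNorm and AdaFull send that ball to $0$ in one step. For AdaDiag, use $-\delta\sum_i\sqrt{\eta^2-x_i^2}$.

We do not use the avoidance theorem of [1], because its proof leaves a gap. It freezes the preconditioner sequence and builds a stable manifold for that sequence [1, §3.3 and Remark 5]. The sequence depends on the initial point, so this produces a possibly uncountable family of manifolds, whose union is not shown to be null. Our Theorem 2 proves the asserted conclusion for AdaNorm on analytic Morse–Bott objectives, for every $\delta\ge L$. We do not claim it for every smooth objective.

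## 4 Concluding remarks

On typical objectives, saddle avoidance by AdaGrad requires no tuning, and each unstable direction removes one dimension from the exceptional set. Two questions on unperturbed analytic objectives are left open here. One is whether Theorem 2 extends to matrix preconditioners. The other is whether it extends to saddles of index one that are not Morse–Bott.

## A Proof of Proposition 1

Let $L$ be a Lipschitz constant of $\nabla f$ on a convex set containing the run. Then

$$f(x_{t+1})\le f(x_t)-\eta\,g_t^\top G_{t+1}^{-1/2}g_t+\tfrac{L\eta^2}{2}\,g_t^\top G_{t+1}^{-1}g_t .$$

For $S\in\mathcal S$ we have $g^\top Sg=c\operatorname{tr}(SQ(g))$, with $c=1/d$ for AdaNorm and $c=1$ otherwise. The Löwner–Heinz inequality gives $G_{t+1}^{-1/2}\preccurlyeq G_t^{-1/2}$. Using this and $1-\mu\le-\log\mu$, we obtain

$$g_t^\top G_{t+1}^{-1/2}g_t\ge c\operatorname{tr}\big(G_{t+1}^{1/2}-G_t^{1/2}\big),$$

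$$g_t^\top G_{t+1}^{-1}g_t=c\operatorname{tr}\big(I-G_{t+1}^{-1}G_t\big)\le c\log\frac{\det G_{t+1}}{\det G_t}.$$

Hence $f(x_t)+c\operatorname{tr}\phi(G_t)$ is non-increasing, where $\phi(\mu)=\eta\sqrt\mu-\frac{L\eta^2}2\log\mu$.

Both $f(x_t)$ and $\phi$ are bounded below, and $\phi(\mu)\to\infty$ as $\mu\to\infty$. So $f(x_t)$ and $G_t$ are bounded. The non-decreasing sequence $G_t$ therefore converges, and taking traces gives $\sum_t|g_t|^2<\infty$. ∎

## B Proofs of Propositions 2 and 3

### B.1 Proof of Proposition 2

*Part 1.* For AdaNorm with $G=bI$, the derivative is

$$(b+|g|^2)^{-1/2}\Big(I-\frac{gg^\top}{b+|g|^2}\Big)\succ0 .$$

For AdaDiag it is diagonal, with entries $G_{ii}(G_{ii}+g_i^2)^{-3/2}>0$.

For AdaFull, put $P=(G+gg^\top)^{1/2}$ and $u=P^{-1}g$. Then $B=I-uu^\top=P^{-1}GP^{-1}\succ0$. Suppose a variation $\dot g$ gives $\dot u=0$, so that $\dot g=\dot Pu$. Differentiating $P^2=G+gg^\top$ yields

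$$\dot P\,BP+PB\,\dot P=0 .$$

Both $BP$ and $PB$ have positive spectra, so this Sylvester equation forces $\dot P=0$. Thus $\dot g=0$.

*Part 2.* Drop the subscript $A$. If $\psi(\Delta_t)>0$, then $|\Delta_t|=|\Delta_t^u|$, and

$$|\Delta_{t+1}^u|\ge(1+3\kappa)|\Delta_t^u|-\rho,\qquad|\Delta^{cs}_{t+1}|\le|\Delta^{cs}_t|+\kappa|\Delta_t^u|+\rho .$$

Consequently $\psi(\Delta_{t+1})-\rho/\kappa\ge(1+2\kappa)(\psi(\Delta_t)-\rho/\kappa)$. If $\psi(\Delta_0)>\rho/\kappa$, induction contradicts boundedness. ∎

### B.2 Proof of Proposition 3

We use an almost monotone energy that accounts for oscillation, drift along the critical set, and growth of the accumulator. The interaction of the first two is the self-stabilization mechanism of [5].

Let the limit be $0$, and put $H=\nabla^2f(0)$ and $\mathcal T=\nabla^3f(0)$. Write $G_t=b_tI$ and

$$\gamma_t=\frac\eta{\sqrt{b_{t+1}}},\qquad\gamma=\frac\eta{\sqrt{b_\infty}},\qquad\sigma_t=\sum_{j\ge t}|g_j|^2,\qquad\tau_t=\sigma_t+|g_t| .$$

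We take $t$ large, mostly suppress it, and mark time $t+1$ by a superscript $+$. Since $b_{t+1}=b_\infty-\sigma+|g|^2$,

$$\gamma_t=\gamma\big(1+\sigma/(2b_\infty)\big)+O(\tau^2).$$

Decompose $g=g^0+a+s+u$ orthogonally along the eigenvalues of $B=I-\gamma H$ that are, respectively, equal to $1$, equal to $-1$, of modulus below $1$, and of modulus above $1$. Put $r=s+u$.

*Drift.* Let $y=\pi(x)$ be the nearest point of $\mathcal C$, let $\nu=x-y$, and let $P_y$ be the orthogonal projection onto $T_y\mathcal C$. We have

$$g=\nabla^2f(y)\nu+\tfrac12\nabla^3f(y)[\nu,\nu]+O(|\nu|^3).$$

The Hessian at $y$ is an automorphism of the normal space, so $|\nu|\asymp|g|$. For small normal vectors $\nu'$, we have $\pi(y+\nu')=y$ and $D\pi(y+\nu')=P_y+O(|\nu'|)$. Expanding $\pi$ at $\nu'=\nu-\gamma_t\nabla^2f(y)\nu$ gives

$$y^+-y=-\tfrac{\gamma_t}2P_y\nabla^3f(y)[\nu,\nu]+O(|g|^3).$$

Summing over the tail of the run shows that $|y|=O(\sigma)$. Hence $g=H\nu+O(\tau|g|)$ and $P_0\nu=O(\tau|g|)$. Since $Ha=(2/\gamma)a$, it follows that

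$$g^0=O(\tau|g|),\qquad\nu=\tfrac\gamma2a+O(|r|+\tau|g|).\tag{3}$$

With $q=P_0\mathcal T[a,a]$, we conclude that

$$y^+-y=-\tfrac{\gamma^3}8q+O(|g||r|+\tau|g|^2).\tag{4}$$

*Oscillation.* By (3), the midpoint $x-\gamma_tg/2$ equals $y+O(|r|+\tau|g|)$. The Hessian there is $H+\mathcal T[y]+O(|r|+\tau^2)$. The midpoint rule for $g^+-g$ has error $O(|g|^3)$, so

$$g^+=Bg-\frac\sigma{b_\infty}a-\gamma\mathcal T[y,a]+O(\tau|r|+\tau^2|g|).\tag{5}$$

*Energy.* Put $V=|a|^2+|u|^2-|s|^2$ and $e=\tau|g||r|+\tau^2|g|^2$. Replacing $g$ by $Bg$ increases $V$ by at least $c|r|^2$, for some $c\in(0,1]$. Also $y-P_0y=O(|y|^2)$. Thus (4), (5) and $\sigma^+=\sigma-|g|^2$ give

$$\begin{aligned}
V^+-V&\ge c|r|^2+2\sigma|a|^2/b_\infty+2\gamma\langle q,y\rangle-O(e),\\
|y^+|^2-|y|^2&=-\tfrac{\gamma^3}4\langle q,y\rangle+O(e),\\
(\sigma^+)^2-\sigma^2&=-2\sigma|a|^2+O(e).
\end{aligned}$$

For $\mathcal E=V+8|y|^2/\gamma^2+\sigma^2/b_\infty$, Young's inequality therefore yields

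$$\mathcal E^+-\mathcal E\ge\tfrac c2|r|^2-O(\tau^2|g|^2).$$

By (3), $\tau^2=O(\mathcal E+2|s|^2)$. Hence, for large $t$,

$$\mathcal E^+\ge(1-C|g|^2)\,\mathcal E+\tfrac c4|r|^2.\tag{6}$$

Since $\sum_t|g_t|^2<\infty$ and $\mathcal E_t\to0$, inequality (6) forces $\mathcal E_t\le0$ for all large $t$. Then $|a|\le|s|$ and $-\mathcal E\le|r|^2$, so

$$0\le-\mathcal E^+\le-\mathcal E-\tfrac c4|r|^2\le(1-\tfrac c4)(-\mathcal E).$$

Thus $\mathcal E$, $r$, $a$ and, by (3), $g$ decay geometrically. Summing the increments of $z_t$ completes the proof. ∎

## C Proof of Proposition 4

Throughout Appendices C and D we fix one variant. At the end, the three resulting typical sets are intersected.

Let $Y$ be open in a Euclidean space. Call an $F_\sigma$ set $E\subset\mathcal X\times Y$ *$r$-thin* if the following holds for every dense subspace $\mathcal H\subset\mathcal X$. Each point of $E$ admits an open neighborhood $\mathcal O$, a linear map $h:\mathbb R^r\to\mathcal H$ and a constant $C$ such that

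$$(w,y),\ (w+h(v),y')\in E\cap\mathcal O\quad\Longrightarrow\quad|v|\le C|y-y'|.\tag{7}$$

Write $E_w=\{y:(w,y)\in E\}$.

**Lemma C.1.** *If $E$ is $r$-thin and $S\subset Y$ is a $C^1$ submanifold of dimension $p$, then $\{w:\dim(E_w\cap S)\le\max(p-r,0)\}$ is typical.*

*Proof.* Split $E$ into countably many closed pieces and $S$ into countably many compact pieces. The dimension bound says that, for every rational $s>\max(p-r,0)$ and every $j$, each resulting compact section has a finite open cover with $\sum(\operatorname{diam})^s<1/j$. Each such condition is open in $w$, so the set is a $G_\delta$.

Now fix $w_0$ and a probe, and take $\mathcal H=\operatorname{span}\{\varphi_j\}$. By Lindelöf's lemma and a further countable splitting, we may assume that $E$ is closed, nonempty, and satisfies (7) globally. We may also replace $S$ by a compact piece. For each $i$, this piece is covered by $O(2^{ip})$ compact subsets of diameter at most $2^{-i}$. The number $N_i(w)$ of these subsets that meet $E_w$ is a Borel function of $w$.

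Write $h(v)=\sum_{j\le J}(\Lambda v)_j\varphi_j$ with $\Lambda$ linear. Taking $y=y'$ in (7) shows that $\Lambda$ is injective.

Condition on $(\xi_j)_{j>J}$, and let $\xi=(\xi_1,\dots,\xi_J)$ range over a bounded cube. By (7), the set of $\xi$ for which $E_{w_0+W}$ meets a given covering subset intersects each translate of $\Lambda\mathbb R^r$ in a set of diameter $O(2^{-i})$. By Fubini's theorem it has volume $O(2^{-ir})$. Therefore

$$\int N_i\,d\xi=O(2^{i(p-r)}).$$

For each $s>\max(p-r,0)$, it follows that $\sum_i2^{-is}N_i<\infty$ for Lebesgue-almost every $\xi$. By independence and absolute continuity, this holds almost surely. The $s$-dimensional Hausdorff measure of the section is then zero. ∎

**Lemma C.2.** *Fix $w$ and $\theta$, and suppose the conclusion of Proposition 4 holds for times up to $T\le\infty$. Let $D\subset\mathbb R^d$ be Borel with $\dim D>\alpha>0$. Then the tuples $(x^1,\dots,x^N)\in D^N$ whose iterates $X_t(x^i)$, $i\le N$, $t\le T$, are pairwise distinct form a set of dimension at least $N\alpha$.*

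*Proof.* Let $\mu$ be a Frostman measure on $D$ with exponent $\alpha$. It vanishes on sets of dimension zero. By the hypothesis and Fubini's theorem, each coincidence $X_t(x^i)=X_s(x^j)$ with $(i,t)\ne(j,s)$ is $\mu^{\otimes N}$-null. So the tuples in question have full $\mu^{\otimes N}$-measure. This measure gives mass $O(\rho^{N\alpha})$ to balls of radius $\rho$. ∎

We will use the following consequence of the chain rule. For fixed $t$, the state $z_t$ and its derivatives in $(\theta,x_0)$ are continuous in $(w,\theta,x_0)$. Its derivative $\partial_hz_t$ in a direction $h\in\mathcal X$ is linear in $h$ and jointly continuous in $(h,w,\theta,x_0)$.

*Proof of Proposition 4.* Fix $T\ge0$ and $N\ge1$. Let $R(q,x)$ denote either $q$ or $X_s(x)$ for a fixed $s\le T$. For $y=(\theta,q,x^1,\dots,x^N)$, put

$$\Xi(w,y)=\big(X_{T+1}(x^i)-R(q,x^i)\big)_{i\le N}\in\mathbb R^{Nd}.$$

Let $E$ be the set where $\Xi=0$ and the points $X_t(x^i)$, $t\le T$, $i\le N$, are pairwise distinct. It is the intersection of an open and a closed set, hence an $F_\sigma$.

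We claim that $E$ is $Nd$-thin. At a point of $E$, choose smooth cutoffs $\chi_i$ that equal $1$ near $X_T(x^i)$ and vanish near all the other listed points. Set

$$\tilde h(v)(x)=\sum_i\chi_i(x)\langle v_i,x\rangle .$$

Adding $\tilde h(v)$ to $w$ leaves all states up to time $T$ unchanged, and adds $\varepsilon v_i$ to the gradient of run $i$ at time $T$. By Proposition 2(1), the map $v\mapsto\partial_{\tilde h(v)}\Xi$ is invertible.

It remains invertible when $\tilde h$ is replaced by a nearby linear map $h$ with values in $\mathcal H$. Let $c>0$ be its least singular value. On a small convex neighborhood, this derivative varies by at most $c/2$ and $\partial_y\Xi$ is bounded. Integrating along the segment between the two points in (7) gives $(c/2)|v|\le C|y-y'|$, which proves the claim.

By Lemma C.1, on a typical set of $w$ we have $\dim E_w\le m+d$ for all choices of $T$, $N$ and $R$. Fix such a $w$ and any $\theta$. The proposition is trivial at time $0$. Suppose it holds up to time $T$, and that $\{x:X_{T+1}(x)=R(q,x)\}$ has dimension greater than $\alpha>0$ for some $q$ and $R$. Lemma C.2 gives $N\alpha\le m+d$ for every $N$, which is impossible. Induction completes the proof. ∎

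## D Proof of Theorem 1

Let $y=(\theta,x^1,\dots,x^N)$, and mark quantities of run $i$ by a superscript. Let $E^{k,N}$ be the set of $(w,y)$ for which every $x^i$ lies in $\mathcal B_k(f_\lambda+\varepsilon w;\eta,G_0)$ and all the iterates $x^i_t$, $t\ge0$, $i\le N$, are pairwise distinct.

**Lemma D.1.** *The set $E^{k,N}$ is contained in a countable union of $Nk$-thin sets.*

*Proof.* **Step 1: a countable family.** Let $\mathcal A$ be the set of real-diagonalizable maps $\operatorname{diag}(A',\mathrm{Id}_{\mathcal S})$ with at least $k$ eigenvalues of modulus greater than $1$. Let $\mathcal U(A)$ be the open ball of radius $\kappa_A$ about $A$, in the operator norm induced by $|\cdot|_A$. Choose a countable $\mathcal A_0\subset\mathcal A$ whose balls cover $\mathcal A$.

A *pattern* specifies, for each $i\le N$:

- a map $A_i\in\mathcal A_0$ and a time $T_i$;
- a closed rational ball $K_i\subset\mathbb R^d\times\mathcal P$ and an open rational ball $U_i\subset\mathbb R^d$;
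- a rational $d\times k$ matrix $L_i$.

For a pattern, let $E$ be the set of $(w,y)$ that satisfy the following for every $i$.

(a) $DF(K_i)\subset\mathcal U(A_i)$, and $z^i_t\in K_i$ for all $t>T_i$.

(b) $x^i_{T_i}\in U_i$, and $x^j_t\notin U_i$ whenever $(j,t)\ne(i,T_i)$.

(c) The map $J_i=\varepsilon\,\partial_g\Phi_\eta(z^i_{T_i},g^i_{T_i})L_i$ satisfies $\psi_{A_i}(J_iv)>0$ for all $v\ne0$.

There are countably many patterns. Each $E$ is the intersection of an open and a closed set.

**Step 2: these sets cover $E^{k,N}$.** Take a point of $E^{k,N}$. By (2), $DF(z^i_\infty)\in\mathcal A$. So we can choose $A_i$ and $K_i$ for which (a) holds for all large $T_i$.

Next, $\partial_g\Phi_\eta(z^i_t,g^i_t)$ converges to $(-\eta(G^i_\infty)^{-1/2},0)$. The range of this limit is $\mathbb R^d\times\{0\}$, which contains the unstable subspace of $A_i$. Choose $L_i$ so that the limit composed with $L_i$ maps $\mathbb R^k$ injectively into that subspace. Since (c) is an open condition, it holds for a nearby rational $L_i$ and all large $T_i$. Fix such times.

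No iterate is critical, since a critical iterate would repeat. Thus $x^i_{T_i}$ differs from all $N$ limits and is isolated among the iterates. This provides $U_i$ satisfying (b).

**Step 3: each $E$ is thin.** Fix a base point of $E$, and evaluate the $J_i$ there. By (c), $\psi_{A_i}(J_iv_i)\ge c|v_i|$ for some $c>0$.

Choose smooth cutoffs $\chi_i$ that are compactly supported in $U_i$ and equal to $1$ near $x^i_{T_i}$. Set $\tilde h(v)(x)=\sum_i\chi_i(x)\langle L_iv_i,x\rangle$. By (b), at the base point,

$$\partial_{\tilde h(v)}z^i_{T_i+1}=J_iv_i .$$

Let $K\subset\mathbb R^d$ be the union of the projections of the $K_i$. Fix a neighborhood $\mathcal O_0$ of the base point on which $\theta$ stays in a compact convex subset of $\Theta$, and on which $\sup_K|\nabla w|$ and all $\partial_yz^i_{T_i+1}$ are bounded. The constants $C$ below depend only on the pattern and $\mathcal O_0$.

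Given $\beta>0$, choose a linear $h:\mathbb R^{Nk}\to\mathcal H$ close to $\tilde h$, and then a convex open neighborhood $\mathcal O\subset\mathcal O_0$, such that

$$\sup_K|\nabla h(v)-\nabla\tilde h(v)|\le\beta|v|,\qquad\sup_{\mathcal O}|\partial_{h(v)}z^i_{T_i+1}-J_iv_i|\le\beta|v|.\tag{8}$$

Let $(w,y)$ and $(w+h(v),y')$ belong to $E\cap\mathcal O$. Denote their update maps by $F,F'$ and their $i$-th runs by $z_t,z'_t$. Put $\Delta_t=z'_t-z_t$ and $\rho=\beta|v|+|y-y'|$. Integrating along the segment between the two points and using (8) gives

$$\psi_{A_i}(\Delta_{T_i+1})\ge c|v_i|-C\rho.\tag{9}$$

For $t>T_i$, condition (b) at the second point gives $\nabla\tilde h(v)(x'_t)=0$. Hence $|F'(z'_t)-F(z'_t)|\le C\rho$ by (8). Together with (a) and the convexity of $K_i$, this yields

$$|\Delta_{t+1}-A_i\Delta_t|_{A_i}\le\kappa_{A_i}|\Delta_t|_{A_i}+C\rho .$$

Both runs stay in $K_i$, so Proposition 2(2) gives $\psi_{A_i}(\Delta_{T_i+1})\le C\rho$. Combining this with (9) and summing over $i$, we get

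$$c|v|\le C\big(\beta|v|+|y-y'|\big).$$

For small $\beta$, this implies (7). ∎

*Proof of Theorem 1.* Apply Lemma C.1 with $S=\Theta\times M^N$ to all the thin sets of Lemma D.1, for all $k$ and $N$. Let $\mathcal G$ be the intersection of the resulting typical sets with that of Proposition 4. Writing $n_k=\max(n-k,0)$, we have for $w\in\mathcal G$

$$\dim\big(E^{k,N}_w\cap(\Theta\times M^N)\big)\le m+Nn_k .$$

Suppose that $\dim(M\cap\mathcal B_k)>\alpha>n_k$ for some $\theta$. Lemma C.2 with $T=\infty$ gives $N\alpha\le m+Nn_k$ for every $N$. This fails for large $N$. ∎

*Proof of Corollary 1.* On any bounded ball, finitely many of the $\nabla\varphi_j$ span $\mathbb R^d$ at every point. Condition on the remaining coefficients. Then $(\xi,x)\mapsto\nabla\tilde f(x)$ is a $C^1$ submersion, and its zero set is a $C^1$ manifold of the same dimension as $\xi$. Sard's theorem, applied to the projection of this manifold onto $\xi$, shows that almost surely all critical points of $\tilde f$ are nondegenerate.

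By Proposition 1 and coercivity, every run is bounded, and its gradients and steps tend to zero. Its cluster set is therefore a connected set of critical points, hence a single point. Theorem 1 with $k=1$ and nondegeneracy give the stated inequalities. ∎

*Proof of Remark 1.* By (2), $F$ is a local diffeomorphism at $(p,G_0)$. The center-stable manifold theorem [17, Theorem III.7] provides a locally forward-invariant $C^1$ manifold, tangent to the center-stable subspace, that contains all orbits remaining nearby.

Write $x=p+s+u$ in stable and unstable components. The manifold is a graph $u=\phi(s,G)$. It contains the nearby fixed points $(p,G)$, so $\phi(0,G)=0$ and $|u|\le|s|$ locally. On the graph, each step contracts $s$ by a fixed factor in an adapted norm, and changes $G$ by $O(|s|^2)$. Hence the runs started at $p+s+\phi(s,G_0)$ converge to $p$ for all small $s$. These points form a manifold of dimension $d-k$. ∎

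## E Proof of Theorem 2

We may assume that $f$ is nonconstant. Identify the state $(x,bI)$ with $(x,b)\in\mathbb R^{d+1}$.

The map $X_T$ is analytic and satisfies $|X_T(x)-x|\le T\eta$. It is therefore proper and, by Brouwer's theorem, surjective. By Sard's theorem its Jacobian determinant is not identically zero, so it is nonzero almost everywhere. Consequently,

$$\text{preimages of null sets under }X_T\text{ are null.}\tag{10}$$

### E.1 Saddles of index at least two

Take $\mathcal A_0$ from Lemma D.1 with $k=2$. A run converging to such a saddle eventually stays in a closed rational ball $K$ with $DF(K)\subset\mathcal U(A)$ for some $A\in\mathcal A_0$.

By Proposition 2(2) with $\rho=0$, any two states whose forward orbits stay in $K$ satisfy $|\Delta^u|_A\le|\Delta^{cs}|_A$. These states thus lie on a Lipschitz graph over a subset of a space of dimension at most $d-1$. Their projection to $\mathbb R^d$ is null. Part 1 follows from (10) by a countable union over $A$, $K$ and $T$. ∎

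### E.2 Morse–Bott saddles

**Lemma E.1.** *Let $\zeta=(p,b)$, where $p$ is a Morse–Bott strict saddle. Let $\varrho\in(0,1)$ exceed the modulus of every eigenvalue of $A=DF(\zeta)$ in $(-1,1)$. There are an open ball $O\subset\mathbb R^e$ about $0$, with $e\le d$, and an analytic map $\Psi:O\to\mathbb R^{d+1}$ with $\Psi(0)=\zeta$ and the following property. Every orbit that converges at rate $O(\varrho^t)$ to a point sufficiently close to $\zeta$ lies in $\Psi(O)$ for all large $t$. The set $\Psi(O)$ can be taken inside any given neighborhood of $\zeta$.*

*Proof.* We use the Lyapunov–Perron method with parameters. Let $\zeta(c)$ be an analytic chart, centered at $\zeta$, of the manifold $\mathcal C\times(0,\infty)$ of fixed points. Let $P^s$ be the spectral projection of $A$ for the eigenvalues in $(-1,1)$, with range $E^s$. Let $\ell_\varrho$ be the Banach space of sequences in $\mathbb R^{d+1}$ with norm $\sup_t\varrho^{-t}|v_t|$. Consider

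$$(c,v)\longmapsto\Big(\big(v_{t+1}-F(\zeta(c)+v_t)+\zeta(c)\big)_{t\ge0},\ P^sv_0\Big)\in\ell_\varrho\times E^s .$$

This map is analytic near $0$, because every term of the power series of $F(\zeta(c)+v_t)-\zeta(c)$ contains a coordinate of $v_t$. Its derivative in $v$ at $0$ is $v\mapsto((v_{t+1}-Av_t)_t,P^sv_0)$. This derivative is injective, and its bounded inverse sends $(a,s)$ to

$$v_t=A^ts+\sum_{j<t}A^{t-1-j}P^sa_j-\sum_{j\ge t}A^{t-1-j}(I-P^s)a_j .$$

Here negative powers are taken on $\ker P^s$.

By the analytic implicit function theorem, for $(c,s)$ in a small ball $O$ there is a unique small $v(c,s)$ mapped to $(0,s)$, and it depends analytically on $(c,s)$. Set $\Psi(c,s)=\zeta(c)+v_0(c,s)$. The chart directions have eigenvalue $1$, and $A$ has an eigenvalue greater than $1$, so $e\le d$.

If $z_t\to\zeta(c)$ at rate $O(\varrho^t)$ with $(c,0)\in O$, then $(z_{T+t}-\zeta(c))_t$ has norm $O(\varrho^T)$. Uniqueness gives $z_T\in\Psi(O)$ for all large $T$. ∎

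Suppose that Part 2 fails. Discard the critical initial points, which form a null set. The remaining runs have their limits in $\Omega=\{b>\delta^2\}$.

By Proposition 3, each run converging to a Morse–Bott strict saddle does so at some rational rate $\varrho$ for which Lemma E.1 applies at its limit. For each $\varrho$, countably many of the neighborhoods in that lemma cover the possible limits. Hence there are a non-null set $D\subset\mathbb R^d$, one map $\Psi:O\to\Omega$ as in the lemma, and $T_0\ge1$ such that

$$Z_T(D)\subset\Psi(O)\qquad\text{for all }T\ge T_0.\tag{11}$$

Put $O'=\Psi^{-1}(Z_{T_0}(\mathbb R^d))$. The set $X_{T_0}(D)$ is non-null by (10), and it lies in a smooth image of $O'$. Therefore $e=d$ and $O'$ is non-null. We now reach a contradiction under each hypothesis.

**Case 1: $f$ is a polynomial.** The map $Z_{T_0}$ is semialgebraic, so a nonzero polynomial $P(x,b)$ vanishes on its image. The analytic function $P\circ\Psi$ vanishes on $O'$, hence on $O$. By (11), $P\circ Z_T$ vanishes on $D$. Thus

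$$P\circ Z_T\equiv0\text{ on }\mathbb R^d\qquad\text{for every }T\ge T_0.\tag{12}$$

Let $f_*$ be the leading homogeneous part of $f$, of degree $\ell$. Choose $\omega$ with $\nabla f_*(\omega)\ne0$ and $P(\omega,\cdot)\not\equiv0$. For all large $R$, the polynomial $P(R\omega,\cdot)$ is nonzero and has degree at most $J=\deg P$.

By surjectivity, for each $T$ there is a run with $x_T=R\omega$. Its earlier iterates lie within $T\eta$ of $R\omega$, so

$$b_T=\big(T|\nabla f_*(\omega)|^2+o(1)\big)R^{2\ell-2}\qquad(R\to\infty).$$

By (12), for large $R$ the times $T=T_0,\dots,T_0+J$ give $J+1$ distinct roots of $P(R\omega,\cdot)$. This is impossible.

**Case 2: $\nabla^2f\preccurlyeq(\delta/\eta)I$.** Factor $F=F_2\circ F_1$, where

$$F_1(x,b)=\big(x,\ b+|\nabla f(x)|^2\big),\qquad F_2(x,b)=\big(x-\eta b^{-1/2}\nabla f(x),\ b\big).$$

The map $F_1$ is an analytic diffeomorphism of $\mathbb R^{d+1}$. For $b>\delta^2$, the first component of $F_2$ is the gradient in $x$ of a strongly convex function, so $F_2$ is an analytic diffeomorphism of $\Omega$. Hence $F^{T_0}$ is an injective analytic local diffeomorphism from $F_1^{-1}(\Omega)$ into $\Omega$. Its domain contains $\Omega$ and every $(x,\delta^2)$ with $x$ non-critical.

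The proper map $Z_{T_0}$ sends critical points outside $\Omega$. On the remaining points it is an injective analytic immersion into $\Omega$. Thus $Z_{T_0}(\mathbb R^d)\cap\Omega$ is a closed analytic hypersurface of $\Omega$.

It follows that $O'$ is closed in $O$ and is locally the zero set of an analytic function. Since $O'$ is non-null and $O$ is connected, $O'=O$. In particular, the fixed point $\zeta=\Psi(0)\in\Omega$ satisfies

$$F^{T_0}(\zeta)=\zeta=F^{T_0}(x,\delta^2)$$

for some non-critical $x$. Injectivity gives $\zeta=(x,\delta^2)\notin\Omega$, a contradiction. ∎
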